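# Universal Capacity Guarantees for Layered Multistage Detection in Correlated Gaussian Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ergodic multiple-access channel whose matrix is known at the receiver and has independent Gaussian columns with different covariance matrices. Users split their signals into layers, which are decoded successively after an $L$-stage linear detector whose weights are precomputed from the channel statistics. For large Rayleigh systems with bounded correlation matrices and channel gains bounded below, this achieves a fraction arbitrarily close to $L/(L+1)$ of the entire capacity region, at every signal-to-noise ratio (SNR). The constant is optimal among such schemes with bounded weights and a bounded number of layers. For arbitrary finite dimensions, means, covariances and SNR, one stage approaches one half of the region, and $L$ stages achieve a fraction $1-O(\log\log L/\log L)$, with an absolute constant. A loss of order $(\log L)^{-6}$ is unavoidable in the worst case for layered schemes whose linear detectors have gain polynomial in $L$. The finite-size result rests on a dimension-free reverse Hölder inequality for the resolvent.

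## I. Introduction

A receiver with many coordinated antennas cannot always afford to invert a large matrix each time the channel changes. Multistage detectors [1] replace the inversion by a few matched filtering and re-spreading operations. Hoydis, Debbah and Kobayashi [2] showed how to precompute their weights when every user has its own correlation matrix. Two basic questions remain. How much of the capacity can a given number of stages deliver? Must this number grow with the SNR, the dimensions or the disparity between users? This paper answers both for receivers that cancel decoded signals.

Consider the channel
$$y=Hx+n,\qquad n\sim\mathcal{CN}(0,\sigma^2I_N),$$
with $K$ users of unit power. The columns of $H\in\mathbb C^{N\times K}$ are
$$h_k=\bar h_k+K^{-1/2}R_kw_k,\qquad A_k:=\mathbb E\,h_kh_k^*\ne0,\tag{1}$$
where $\bar h_k$ and $R_k$ are deterministic and the $w_k\sim\mathcal{CN}(0,I_N)$ are independent. The matrix $H$ is drawn independently in each channel use and is known only to the receiver. Two cases motivate the model.

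*Large antenna arrays:* The matrices $R_k$ need not commute, but each user excites many dimensions. Random matrix approximations are then accurate.

*Distributed antenna systems:* The $R_k$ are diagonal, with entries spanning many orders of magnitude. A user may reach only a few antennas, and these approximations can fail however large the network is.

For $p\in[0,1]^K$, put $P=\operatorname{diag}(p)$ and
$$F(p)=\mathbb E\log\det(I+\sigma^{-2}HPH^*).$$
Let $p_S$ denote $p$ with the entries outside $S$ set to zero, and write $r(S)=\sum_{k\in S}r_k$. The ergodic capacity region is [3]
$$\mathcal C=\{r\ge0:\ r(S)\le F(1_S)\text{ for all }S\}.$$

Large-system weight design was developed for random spreading in [4]–[6] and for per-user correlation in [2], [7]. These works compare multistage detectors with the linear minimum mean square error (LMMSE) detector. Convergence can be exponential in $L$ [8], but its speed depends on the channel. For a square i.i.d. channel with equal powers, the output signal-to-interference ratio of $L$ stages never exceeds $L$ [5]. Without cancellation, a fixed $L$ therefore yields a vanishing fraction of capacity at high SNR. One-stage detectors with statistical matrix weights appear in [9].

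Capacity is achieved by LMMSE filtering with successive decoding [10], or by iterative LMMSE-type receivers with matched codes [11], [12]. These receivers invert matrices that depend on $H$. Approximate message passing (AMP) avoids the inversion in large i.i.d. or unitarily invariant systems [13], [14]. We know of no earlier capacity guarantee for a fixed number of stages that is uniform over correlation and SNR.

We combine multistage detection with rate splitting [15] into many thin layers, an idea also used in [16]. Our analysis differs from earlier work in two respects.

First, we compare $L$ stages with the LMMSE detector of a system whose load is larger by the factor $1+1/L$. In large Rayleigh systems with bounded correlation, this gives the fraction $L/(L+1)$.

Second, at finite size we use no deterministic equivalent. We show that muting a small random fraction of the users compensates for the fluctuations of the resolvent. As a result, for each $\varepsilon>0$, one fixed polynomial achieves $(1-\varepsilon)\mathcal C$ on every channel (1). Its degree is $\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$, so this is a uniformity theorem and not a practical design rule.

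Section II gives definitions and a known result. Section III states the achievability theorems and Section IV the converses. Section V evaluates an example, and Section VI concludes. The proofs are in the appendix.

## II. Related results

Logarithms are natural. Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

**Definition 1 (Multistage detector).** An *$L$-stage detector* multiplies $y$ by a finite sum of products
$$D_0H^*E_1HD_1H^*\cdots H^*E_l,\qquad l\le L,$$
where the weights $D_i\in\mathbb C^{K\times K}$ and $E_i\in\mathbb C^{N\times N}$ are deterministic.

**Definition 2 (Layered scheme).** A scheme with $T$ rounds is specified by residual powers $1=p^0\ge p^1\ge\dots\ge p^T=0$ and by one linear detector per round. User $k$ sends $\sum_t(p_k^t-p_k^{t+1})^{1/2}u_{k,t}$, with symbols from independent unit-power Gaussian codebooks. In round $t$, earlier layers have been subtracted, leaving
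$$y=HP^{1/2}x+n,\qquad p=p^t,\quad x\sim\mathcal{CN}(0,I_K).$$
The detector forms $\hat x_k=g_k^*y$. Its *efficiency* and its *gain* for user $k$ are, respectively,
$$e_{k,t}=1-\mathbb E|x_k-\hat x_k|^2,\qquad \mathbb E\,g_k^*\Big(\sigma^2I+\sum_jp_jA_j\Big)g_k .$$
The rates of the scheme are
$$r_k=-\sum_t\log(1-f_{k,t}e_{k,t}),\qquad f_{k,t}=1-p_k^{t+1}/p_k^t,\tag{2}$$
where empty layers are omitted. The zero filter is allowed, so we may assume $e_{k,t}\ge0$.

A scheme may also *mute* each user independently with probability $\varepsilon$ in each channel use, following a pattern known to the receiver. This replaces $h_k$ by $\chi_kh_k$, where $\chi_k\in\{0,1\}$ and $\mathbb P(\chi_k=0)=\varepsilon$. A region is *achieved* if each of its points is dominated by a time-sharing of such schemes.

The estimate $\sqrt{f_{k,t}}\,\hat x_k$ of $u_{k,t}$ has mean square error $1-f_{k,t}e_{k,t}$. Hence each term of (2) is at most $I(u_{k,t};\hat x_k)$, and the rates are attained by single-user decoders that see only the detector output. The gain measures sensitivity to channel errors: independent zero-mean errors with covariances $sA_j$ add at most $s$ times the gain to the mean square error.

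**Assumption A** (used only for large systems). For a fixed $\kappa\ge1$ and all $k$: $\bar h_k=0$, $\|R_k\|\le\kappa$, $\operatorname{tr}A_k\ge1/\kappa$ and $1/\kappa\le N/K\le\kappa$.

For $\alpha\ge1$ and $\nu>0$, the equations
$$\gamma_k=\operatorname{tr}A_kW,\qquad W=\Big(\nu I+\alpha\sum_j\frac{p_jA_j}{1+p_j\gamma_j}\Big)^{-1}\tag{3}$$
have a unique nonnegative solution (see Appendix B).

**Theorem 1** ([17, Theorem 1]; also [2, Theorem 1]). *Let Assumption A hold, fix $\sigma^2$, and let $\gamma$ solve (3) with $\alpha=1$ and $\nu=\sigma^2$. As $K\to\infty$, along any sequence of choices of $p\in[0,1]^K$ and $k$,*
$$\operatorname{tr}A_k(\sigma^2I+HPH^*)^{-1}-\gamma_k\to0\quad\text{almost surely.}$$

## III. Achievable Rates

Let $0<\delta<1/2$ and
$$\Gamma=2+\sigma^{-2}\Big(\big\|\textstyle\sum_kA_k\big\|+\max_k\operatorname{tr}A_k\Big).$$
All schemes in this section use
$$T\le C\delta^{-2}\log(\Gamma/\delta)\log(K\Gamma/\delta)\tag{4}$$
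rounds. If only the sum rate is required, $T\le C\delta^{-1}\log(\Gamma/\delta)$ suffices. In each round, the detector is designed for the current powers $p$ and a noise level $\nu\ge\sigma^2$, both specified in Appendix A.

For large systems, put $\gamma^0=0$ and precompute
$$V_l=\operatorname{diag}\Big(\frac1{1+p_k\gamma_k^l}\Big),\quad W_l=\Big(\nu I+\sum_j\frac{p_jA_j}{1+p_j\gamma_j^l}\Big)^{-1},\quad\gamma_k^{l+1}=\operatorname{tr}A_kW_l.\tag{5}$$
Starting from $\hat x^0=0$ and $z^{-1}=0$, the detector computes
$$\begin{aligned}z^l&=z^{l-1}+W_l\big(y-HP^{1/2}\hat x^l-\nu z^{l-1}\big),\\ \hat x^{l+1}&=\hat x^l+V_{l+1}\big(P^{1/2}H^*z^l-\hat x^l\big),\end{aligned}\tag{6}$$
and outputs $\hat x^L$. This is linear AMP [18] with matrix weights.

**Theorem 2.** *Fix $L\ge1$, $\delta$, $\kappa$ and $\sigma^2>0$. For all sufficiently large $K$ and every channel satisfying Assumption A, layered schemes with the $L$-stage detector (6) achieve*
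$$\Big(\frac L{L+1}-\delta\Big)\mathcal C .$$

We now drop Assumption A. Put $\Sigma=\nu I+\sum_jp_jA_j$ and $\beta_k=p_k\operatorname{tr}A_k\Sigma^{-1}$.

**Theorem 3.** *The following statements hold for all $N$, $K$, $\sigma^2>0$ and every channel (1).*

*(a) Layered schemes with the one-stage detector $\hat x_k=\sqrt{p_k}\,h_k^*\Sigma^{-1}y/(1+\beta_k)$ achieve $(\frac12-\delta)\mathcal C$.*

*(b) For each $L\ge C$ there is a polynomial $q_L$ of degree $L-1$, depending only on $L$, such that layered schemes with muting and the detector*
$$\hat x=P^{1/2}H^*\,q_L\big(\Sigma^{-1}(\nu I+HPH^*)\big)\Sigma^{-1}y\tag{7}$$
*achieve*
$$\Big(1-C\frac{\log\log L}{\log L}-\delta\Big)\mathcal C .$$
*In (7), muted columns of $H$ are set to zero. The gain of these detectors is at most $L^2$.*

**Remark III.1.** Each round needs $L$ products with $H^*$, $L$ with $H$ (including cancellation), and $L$ with precomputed $N\times N$ matrices. The last are diagonal when the $A_k$ are. Thus any fixed fraction below one of the sum capacity costs $O(\log\Gamma)$ matrix-vector products per channel use. Precomputation and single-user decoding are not counted.

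The main tool for part (b) is the next inequality. Its constant does not depend on the dimensions, the covariances or the regularization.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $D\succ0$ and $Q\succeq0$, $Q\neq0$, be deterministic. Let the $h_j$ be as in (1), and let the $\chi_j$ be independent muting variables with $\mathbb P(\chi_j=0)=\varepsilon\in(0,1]$. Put*
$$m=\operatorname{tr}Q\Big(D+\sum_jh_jh_j^*\Big)^{-1},\qquad\hat m=\operatorname{tr}Q\Big(D+\sum_j\chi_jh_jh_j^*\Big)^{-1}.$$
*Then, with $\lambda=c_0\varepsilon$,*
$$\mathbb E[m^\lambda]\;\mathbb E[\hat m^{-\lambda}]\le1 .$$

**Remark III.2.** Without muting, Jensen's inequality gives the opposite bound. Theorem 4 acts as a zero-one law: if a user finds a nearly interference-free direction with appreciable probability, then after muting it finds one with high probability. The extension from one user to many follows the tensorization argument of reverse hypercontractivity [19].

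## IV. Performance Limits

The constant in Theorem 2 is optimal, and the square i.i.d. channel is a worst case.

**Theorem 5.** *Let $N=K\to\infty$, $\bar h_k=0$ and $R_k=I$, with $L$ and $\sigma^2$ fixed. Consider layered schemes with arbitrary $L$-stage detectors, with or without muting. Assume that the number of rounds, the number of products in each detector and the norms of the weights remain bounded. Then*
$$\limsup\frac1K\sum_kr_k\le\frac L{L+1}\log(1+\sigma^{-2})+\log2 .$$

Since $K^{-1}\mathbb E\log\det HH^*\to-1$, the limiting sum capacity per user is at least $\log\sigma^{-2}-1$. The sum-rate schemes of Theorem 2 satisfy the boundedness conditions. Therefore $L/(L+1)$ is exactly the best fraction that this class can guarantee for all correlation matrices and SNRs.

Without Assumption A, detectors of moderate gain approach capacity much more slowly.

**Theorem 6.** *For every $G\ge C$, there are a Rayleigh channel with diagonal $R_k$ and a noise level for which the following holds. Every layered scheme with linear detectors of gain at most $G$ loses at least a fraction $c/\log^6G$ of the sum capacity. Muting is allowed, and the detectors may depend arbitrarily on $H$.*

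Taking $G=L^2$ shows that, for detectors of this gain, the rate in Theorem 3(b) is optimal up to the power of $\log L$. The channel is a ring in which each user reaches two antennas. The obstruction is the accumulation of small singular values that Dyson found for disordered chains [20].

## V. Numerical Results

The square i.i.d. channel can be evaluated in closed form. Let all users have the same layer powers, let $K\to\infty$, and then make the layers infinitely thin. Recursion (5) becomes the continued fraction for the resolvent of a path with $2L+1$ vertices. Diagonalizing the path and integrating the efficiency against $dp/p$ gives the rate per user
$$\frac2{L+1}\sum_{j=1}^L\sin^2\theta_j\,\log\big(1+4\sigma^{-2}\cos^2\theta_j\big),\qquad\theta_j=\frac{j\pi}{2L+2}.$$
As $L\to\infty$, this tends to the capacity per user. The table gives the fraction of capacity obtained from the formula.

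| SNR $=\sigma^{-2}$ | $L=1$ | $L=2$ | $L=3$ | $L=5$ | LMMSE, one layer |
|---|---|---|---|---|---|
| 10 dB | 0.81 | 0.94 | 0.98 | 1.00 | 0.69 |
| 20 dB | 0.70 | 0.86 | 0.92 | 0.97 | 0.62 |
| 30 dB | 0.64 | 0.80 | 0.87 | 0.94 | 0.58 |
| $\infty$ | 1/2 | 2/3 | 3/4 | 5/6 | 1/2 |

## VI. Conclusion

With layered transmission over independent Gaussian fading vectors, the number of stages needed for a given fraction of capacity is bounded independently of dimensions, correlation and SNR. Under Assumption A, the large-system guarantee is $L/(L+1)$, and it is optimal for bounded schemes. Over all channels (1), the worst-case loss of $L$-stage detectors with gain at most $L^2$ lies between constant multiples of $(\log L)^{-6}$ and $\log\log L/\log L$. The exact exponent, and the case of unrestricted gain, remain open.

## Appendix

### A. Choice of the layers and proof of Theorem 3(a)

Put $\tilde h_k=\sqrt{p_k}\,\Sigma^{-1/2}h_k$, $\tilde A_k=\mathbb E\,\tilde h_k\tilde h_k^*$ and $M=\Sigma^{-1/2}(\nu I+HPH^*)\Sigma^{-1/2}$. Then $\mathbb EM=I$ and $\operatorname{tr}\tilde A_k=\beta_k$. The Gaussian fourth-moment formula gives $\mathbb E\|\tilde h_k\|^4\le\beta_k^2+\operatorname{tr}\tilde A_k^2$. Hence
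$$\mathbb E\,\tilde h_k^*M\tilde h_k=\mathbb E\|\tilde h_k\|^4+\operatorname{tr}\tilde A_k(I-\tilde A_k)\le\beta_k+\beta_k^2 .$$
The detector of Theorem 3(a) therefore has efficiency at least $\beta_k/(1+\beta_k)$. Here and below, we use that reducing the noise from $\nu$ to $\sigma^2$ can only increase the efficiency of a given filter. Optimizing $t$ in $X^{-1}\succeq2tI-t^2X$ also gives
$$\mathbb E\,\tilde h_k^*(M+sI)^{-1}\tilde h_k\ge\frac{\beta_k}{1+s+\beta_k},\qquad s\ge0.\tag{8}$$

Call a continuously differentiable function $\Phi(p,\nu)$, defined for $p\ge0$ and $\nu>0$, a *potential* if $\Phi(0,\nu)=0$ and its derivatives $\phi_k=\partial\Phi/\partial p_k$ satisfy:

- **(P1)** $\phi_k$ is nonincreasing in every argument, $\phi_k(tp,t\nu)=\phi_k(p,\nu)/t$, and $0\le\phi_k\le2\operatorname{tr}A_k/\nu$.
- **(P2)** If $k\in S$ and $\sum_{j\notin S}p_jA_j\preceq bI$, then $\phi_k(p,\nu)\ge\phi_k(p_S,\nu+2b)$.

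Write $d_k=p_k\phi_k$. If the matrices $Z_j\succeq0$ are independent and $\mathbb EZ_j\preceq2A_j$, then
$$\Phi(p,\nu)=\mathbb E\log\det\Big(I+\nu^{-1}\sum_jp_jZ_j\Big)\tag{9}$$
is a potential. Indeed, $\phi_k=\mathbb E\operatorname{tr}Z_k(\nu I+\sum_jp_jZ_j)^{-1}$. This gives (P1), and (P2) follows from operator convexity of the inverse.

**Lemma 1.** *Let $0<\delta<1/8$, and let $\Phi$ be a potential with $\Phi(p,\sigma^2)\ge(1-\delta)F(p)$ on $[0,1]^K$. Suppose that whenever*
$$p\in[0,1]^K,\qquad\sigma^2\le\nu\le5\Gamma\sigma^2/\delta,\qquad\max_jd_j(p,\nu)\le1,$$
*a detector is available with efficiencies $e_k\ge\eta\,d_k(p,\nu)$ for all $k$. Then these detectors achieve $(1-8\delta)\eta\,\mathcal C$, with the numbers of rounds stated in Section III.*

*Proof.* Put $f(S)=F(1_S)$ and $\rho(S)=\sigma^{-2}\sum_{k\in S}\operatorname{tr}A_k$. The inequality $\log(1+x)\ge x/(1+x)$ and (8) with $s=0$ give the first of the bounds
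$$\rho(S)/\Gamma\le f(S)\le\rho(S)\le K\Gamma.\tag{10}$$
The other two are immediate.

*Schedule.* Fix any ordering of the users, and write $[j]=\{1,\dots,j\}$. Let $j_0\ge0$ be the largest index with $\rho([j_0])\le\delta$. If $j_0<K$, set $j_1=j_0+1$. For $i\ge1$, let $j_{i+1}$ be the first $j$ with $f([j])>(1+\delta)f([j_i])$, or $K$ if there is none. Stop at $j_J=K$. By (10), $J\le C\delta^{-1}\log(K\Gamma/\delta)$.

Let $n=\lceil\delta^{-1}\log(4\Gamma/\delta)\rceil$ and $\nu_t=\sigma^2e^{\delta\max(n-t,0)}$. With $j_{-1}=0$, the users in $(j_{i-1},j_i]$ are *released* at time $\tau_i=n(J-i+1)$. In each round $t<t_1:=n(J+2)$, user $k$ *moves* if it has been released or if $d_k(p^t,\nu_t)>e^{-\delta}$. A move multiplies $p_k$ by $e^{-\delta}$, and the other powers are unchanged. A final round with the zero filter discards the remaining power. The number of rounds satisfies (4).

We claim that $d_k(p^t,\nu_t)\le1$ throughout. This holds at $t=0$ by (P1). In one round, no argument of $\phi_k$ falls by more than the factor $e^{-\delta}$, so $\phi_k$ grows by at most the factor $e^\delta$. Thus $d_k$ does not increase if $k$ moves, and it stays at most $1$ otherwise. By (2), each move therefore earns a rate of at least
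$$\eta\,(p_k^t-p_k^{t+1})\,\phi_k(p^t,\nu_t).\tag{11}$$

*Rates.* Take either $S=[j_i]$ and $\tau=\tau_i$, or $S\subset[j_0]$ and $\tau=\tau_0$. Before time $\tau$, a user in $S$ moves only if $d_k>e^{-\delta}$. These moves earn at least $\eta e^{-2\delta}\sum_{k\in S}\log(1/p_k^\tau)$ in total.

For $t\ge\tau$, we have $\nu_t=\sigma^2$ and $\sum_{j\notin S}p_j^tA_j\preceq2\delta\sigma^2I$, because each user outside $S$ either lies in $[j_0]$ or has moved at least $n$ times. Suppress the argument $\sigma^2$. By (P1) and (P2),
$$\phi_k(p^t)\ge e^{-4\delta}\phi_k(p^t_S)\ge e^{-5\delta}\phi_k(p')$$
for $k\in S$ and every $p'$ between $p_S^{t+1}$ and $p_S^t$. Summing (11) gives
$$r(S)\ge\eta e^{-5\delta}\Big[\sum_{k\in S}\log\frac1{p_k^\tau}+\Phi(p_S^\tau)-\Phi(p_S^{t_1})\Big].$$
Since $p_k\,\partial F/\partial p_k\le1$, the first two terms in brackets sum to at least $(1-\delta)f(S)$. By (P1) and (10), the last is at most $2e^{-n\delta}\rho(S)\le\delta f(S)/2$. The choice of the $j_i$ now gives
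$$r([j])\ge(1-8\delta)\eta f([j])\quad\text{for every }j.$$

Given weights $w\ge0$, order the users by decreasing weight. Summation by parts yields $w\cdot r\ge(1-8\delta)\eta\max_{r'\in\mathcal C}w\cdot r'$. The separating hyperplane theorem then proves the claim about the region. For the sum rate alone, release all users at time $n$, take $t_1=2n$, and apply the same argument to $S=[K]$. ∎

*Proof of Theorem 3(a).* Take $Z_j=A_j$ in (9). Then $\Phi\ge F$ by Jensen's inequality, and $d_k=\beta_k$. If $\beta_k\le1$, then $e_k\ge\beta_k/(1+\beta_k)\ge d_k/2$. Apply Lemma 1 and rescale $\delta$. ∎

### B. Proof of Theorem 2

**Lemma 2.** *Let Assumption A hold, fix $L$, and let the noise level $\nu$ range over a compact subset of $(0,\infty)$. Put $e_k^L=p_k\gamma_k^L/(1+p_k\gamma_k^L)$. Uniformly in $p$ and $k$, the detector (6) has efficiency $(1+O(1/K))e_k^L$. Any $L$-stage detector with a bounded number of products and bounded weights has efficiency at most $e_k^L+O(1/K)$.*

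*Proof.* We first pass to a free model and then solve a least-squares problem in it. Constants may depend on the fixed parameters.

*The free model.* Write $H=\sum_i\zeta_iB_i$ with independent $\zeta_i\sim\mathcal{CN}(0,1)$. The positive maps
$$\mathcal S(X)=\sum_iB_iXB_i^*=\sum_jX_{jj}A_j,\qquad\mathcal S'(Y)=\sum_iB_i^*YB_i=\operatorname{diag}(\operatorname{tr}A_jY)$$
have bounded norms.

Take a full Fock space with vacuum $\Omega$ and creation operators $\ell_i,\ell_i'$. These are isometries with mutually orthogonal ranges, and each raises the tensor level by one. Put
$$\mathsf a=\sum_iB_i\otimes\ell_i,\qquad\mathsf b=\sum_iB_i^*\otimes\ell_i',\qquad\mathcal H=\mathsf a+\mathsf b^*.$$
Then $\mathsf a^*Y\mathsf a=\mathcal S'(Y)$ and $\mathsf b^*X\mathsf b=\mathcal S(X)$. Let $\mathbb E_0$ denote substitution of $\mathcal H$ for $H$, followed by the vacuum expectation of each entry. We claim that
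$$\|\mathbb EY-\mathbb E_0Y\|=O(1/K)\tag{12}$$
for each alternating product $Y$ of a fixed number of factors $H$ and $H^*$, with bounded deterministic matrices between them.

Gaussian integration by parts gives
$$\mathbb E[HY]=\sum_{Y=Y_1H^*Y_2}\mathbb E[\mathcal S(Y_1)Y_2],$$
and a similar identity for $H^*Y$ with $\mathcal S'$. The operators $\ell_i+\ell_i'^*$ form a circular system, whose moments are sums over noncrossing pairings [21]. Thus $\mathbb E_0$ satisfies the same recursion with summand $\mathcal S(\mathbb E_0Y_1)\,\mathbb E_0Y_2$.

The covariance matrix of the entries of $H$ has norm at most $\kappa^2/K$. A net argument shows that $\|H\|$ has bounded moments. The Poincaré inequality then gives $\operatorname{Var}(\operatorname{tr}QY_1)=O(\|Q\|_F^2/K)$ for deterministic $Q$.

For a unit vector $u$, the coordinates of $u^*\mathcal S(Y_1)$ have the form $\operatorname{tr}Q_iY_1$, with $\sum_i\|Q_i\|_F^2=\sum_j\|A_ju\|^2=O(1/K)$. For $\mathcal S'$, the corresponding sum is $\sum_j|u_j|^2\|A_j\|_F^2=O(1/K)$. By Cauchy–Schwarz, factorizing each expectation in the recursion costs $O(1/K)$ in operator norm. Induction on the length proves (12).

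*Least squares.* Absorb $P^{1/2}$ into $H$, $\mathsf a$, $\mathsf b$, $\mathcal S$ and $\mathcal S'$. Then (5) reads
$$V_0=I,\qquad W_l^{-1}=\nu I+\mathcal S(V_l),\qquad V_{l+1}^{-1}=I+\mathcal S'(W_l).$$
Let $\mathbf e_k$ be the $k$th unit vector and $\omega=\mathbf e_k\otimes\Omega$. By (12), the mean square error of a detector equals, up to $O(1/K)$,
$$\|\omega-\mathcal H^*g\|^2+\nu\|g\|^2,\tag{13}$$
where $g$ is its filter evaluated at $\mathcal H$ and applied to the vacuum. For $L$ stages, $g$ lies in the levels at most $2L-1$.

Put $\xi_L=V_L\omega$ and $g_L=0$. For $l=L-1,\dots,0$, define $g_l=W_l\mathsf a\xi_{l+1}$ and $\xi_l=-V_l\mathsf bg_l$. Then
$$\begin{aligned}\mathcal H\xi_{l+1}&=W_l^{-1}g_l-(W_{l+1}^{-1}-\nu I)g_{l+1},\\ \mathcal H^*g_l&=(V_{l+1}^{-1}-I)\xi_{l+1}-V_l^{-1}\xi_l,\end{aligned}\tag{14}$$
and $\mathcal H\xi_0=\mathsf a\xi_0-(W_0^{-1}-\nu I)g_0$. Summing, the vectors $g=\sum_lg_l$ and $\xi=\sum_l\xi_l$ satisfy
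$$\omega-\mathcal H^*g=\xi,\qquad\mathcal H\xi-\nu g=\mathsf a\xi_0 .$$
The last vector has level $2L+1$. Hence $g$ satisfies the normal equations for (13) on the levels at most $2L-1$. The minimum is $\langle\xi,\omega\rangle=[V_L]_{kk}=1-e_k^L$. This proves the upper bound.

It remains to identify $g$ with the filter of (6). Use (14), with $H$ in place of $\mathcal H$ and $\xi_L=V_L\mathbf e_k$, to define $g_l$ and $\xi_l$ recursively as polynomials in $H$. Substitution in (6) gives
$$\sum_{l<L}g_l^*y=\sum_{l<L}\big(\xi_{l+1}^*H^*z^l+g_l^*H\hat x^l\big)=\sum_{l<L}\big(\xi_{l+1}^*V_{l+1}^{-1}\hat x^{l+1}-\xi_l^*V_l^{-1}\hat x^l\big)=\hat x_k^L .$$
Finally, undo the absorption of $P^{1/2}$. The efficiency of (6) is $p_k$ times an entry of an expected polynomial with bounded weights. The error in (12) is therefore $O(p_k/K)$. Since $e_k^L/p_k$ is bounded below, the relative error is $O(1/K)$. ∎

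For i.i.d. matrices, optimality of AMP after a fixed number of iterations is known more generally [22].

*Proof of Theorem 2.* For $1\le\alpha\le2$, define
$$\Phi_\alpha(p,\nu)=\min_{v>0}\Big[\log\det\Big(I+\frac\alpha\nu\sum_jp_jv_jA_j\Big)+\alpha\sum_j(v_j-1-\log v_j)\Big].$$
The determinant is a polynomial in $v$ with nonnegative coefficients. The objective is therefore coercive and has a positive definite Hessian in $\log v$. Its stationarity conditions are (3), with $v_j=1/(1+p_j\gamma_j)$. This proves existence and uniqueness in (3), and the envelope theorem gives $\phi_k=\alpha\gamma_k/(1+p_k\gamma_k)$.

Iterating (3) from zero gives a sequence that increases to $\gamma$. Comparing iterates shows that $\gamma$ is nonincreasing in $(p,\nu)$. It also shows that $\gamma(p,\nu)\ge\gamma(p_S,\nu+2b)$ under the hypothesis of (P2). Homogeneity and the bound $\gamma_k\le\operatorname{tr}A_k/\nu$ are immediate, so $\Phi_\alpha$ is a potential.

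Next, $\partial F/\partial p_k=\mathbb E[X/(1+p_kX)]$, where $X=h_k^*G_kh_k$ and $G_k=(\sigma^2I+\sum_{j\ne k}p_jh_jh_j^*)^{-1}$. Given $G_k$, the variable $X$ has mean $\operatorname{tr}A_kG_k$ and variance $O(1/K)$. Restoring column $k$ changes this mean by at most $\|A_k\|/\sigma^2$. Since Theorem 1 holds along every sequence, the derivatives of $F$ and $\Phi_1(\cdot,\sigma^2)$ differ by $o(1)$ uniformly. The latter derivatives are bounded below. Hence, for large $K$,
$$\Phi_\alpha\ge\Phi_1\ge(1-\delta)F .$$

Now take $\alpha=1+1/L$. The condition $\max_jd_j\le1$ is exactly $p_j\gamma_j\le L$ for all $j$. Under this condition, we claim that $\gamma^l\ge(l/L)\gamma$ for $0\le l\le L$. This is trivial for $l=0$. If it holds for some $l<L$, then
$$\frac{1+p_j\gamma_j^l}{1+p_j\gamma_j}\ge\frac{1+l}{1+L},\qquad\text{so}\qquad\frac1{1+p_j\gamma_j^l}\le\frac L{l+1}\cdot\frac\alpha{1+p_j\gamma_j}.$$
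Since $L/(l+1)\ge1$, it follows that $W_l\succeq\frac{l+1}LW$. Taking traces against $A_k$ completes the induction.

Thus $\gamma^L\ge\gamma$, and so $e_k^L\ge d_k/\alpha$. By Lemma 2, Lemma 1 applies for large $K$ with $\eta=(1-\delta)L/(L+1)$. Rescale $\delta$. ∎

### C. Proof of Theorem 4

Call a random variable an *energy* if it is a finite sum of squared moduli of complex affine functions of a standard complex Gaussian vector. Every energy satisfies $\mathbb EU^2\le2(\mathbb EU)^2$.

**Lemma 3.** *Let $U$ and $V$ be energies of the same Gaussian vector, with $\mathbb EV>0$. Then*
$$\mathbb EV^{-1/2}\le4(\mathbb EV)^{-1/2}.\tag{15}$$
*Put $t=\mathbb EU/\mathbb EV$ and $\Delta=\log(1+U/V)$, and let $\Delta'$ be an independent copy of $\Delta$. Then*
$$\mathbb E\min(\Delta,1)\ge c\min(t,1),\qquad\mathbb E\cosh\frac{\Delta-\Delta'}4-1\le C\min(t,1).\tag{16}$$

*Proof.* Normalize $\mathbb EV=1$. Then $V$ is a convex combination of variables $|a+b\zeta|^2$, where $|a|^2+|b|^2=1$ and $\zeta\sim\mathcal{CN}(0,1)$ is a linear function of the Gaussian vector. For one such variable, put
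$$\xi=\frac{|a+b\zeta|^2}{1+|\zeta|^2}.$$
If $\zeta$ had density $\pi^{-1}(1+|\zeta|^2)^{-2}$, then $\xi$ would be the squared modulus of a coordinate of a uniform unit vector in $\mathbb C^2$, hence uniform on $[0,1]$. The Gaussian density is at most twice this density. So $\xi$ has density at most $2$ on $[0,1]$, and $\mathbb E|a+b\zeta|^{-1}\le\mathbb E\xi^{-1/2}\le4$. Convexity gives (15).

We may assume $t>0$. The Paley–Zygmund inequality gives $\mathbb P(U\ge t/2)\ge1/8$, while $\mathbb P(V>16)\le1/16$. Thus $U/V\ge t/32$ with probability at least $1/16$. This proves the first part of (16).

By Cauchy–Schwarz and (15), applied to $V$ and to $U+V$,
$$\mathbb E\cosh\frac{\Delta-\Delta'}4=\mathbb Ee^{\Delta/4}\,\mathbb Ee^{-\Delta/4}\le4 .$$
This proves the second part for $t\ge1$.

For $t<1$, put $\psi(x)=x^2(1+x)^{-3/2}\le\min(x^2,\sqrt x)$. Since $\Delta,\Delta'\ge0$, the quantity to be bounded is at most $2\mathbb E[\cosh(\Delta/4)-1]\le C\,\mathbb E\psi(U/V)$. The function $v\mapsto\psi(u/v)=u^2v^{-1/2}(u+v)^{-3/2}$ is convex, so it suffices to treat $V=|a+b\zeta|^2$. Given $\zeta$, the variable $U$ is an energy with mean at most $t(1+|\zeta|^2)$. Therefore
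$$\mathbb E\psi(U/V)\le\mathbb E\min\big(2t^2/\xi^2,\sqrt{t/\xi}\,\big)\le8t.\qquad∎$$

*Proof of Theorem 4.* First take a single vector $h$. Put $G=D^{-1}$, $m_0=\operatorname{tr}QG$ and
$$U=h^*GQGh/m_0,\qquad V=1+h^*(G-GQG/m_0)h .$$
Both are energies, because $G^{1/2}QG^{1/2}\preceq m_0I$. The Sherman–Morrison formula gives $m=m_0V/(U+V)=m_0e^{-\Delta}$.

Let $u=\mathbb Ee^{-\lambda\Delta}$ and $v=\mathbb Ee^{\lambda\Delta}$. For $\lambda\le1/4$, (16) and the power series of $\cosh$ give
$$uv-1=\mathbb E\cosh\big(\lambda(\Delta-\Delta')\big)-1\le C\lambda^2\min(t,1),\qquad1-u\ge c\lambda\min(t,1).$$
For $c_0$ small enough, $uv-1\le\varepsilon(1-u)$. Consequently,
$$\mathbb Em^\lambda\,\mathbb E\hat m^{-\lambda}=\varepsilon u+(1-\varepsilon)uv\le1 .$$

In general, regard $f=m^\lambda$ as a function of $K$ vectors. Let $\mathsf A_j$ take the arithmetic mean in the $j$th argument under the law of $h_j$. Let $\mathsf H_j$ take the harmonic mean under the law of $\chi_jh_j$. Absorbing the other vectors into $D$, we have just shown that $\mathsf A_jf\le\mathsf H_jf$ pointwise. The harmonic mean is a concave increasing functional, so
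$$\mathsf A_j\mathsf H_1\cdots\mathsf H_{j-1}f\le\mathsf H_1\cdots\mathsf H_{j-1}\mathsf A_jf\le\mathsf H_1\cdots\mathsf H_jf .$$
Applying this for $j=1,\dots,K$ gives $\mathbb Em^\lambda\le1/\mathbb E\hat m^{-\lambda}$. ∎

### D. Proof of Theorem 3(b)

Let $L$ exceed a large absolute constant, and put
$$s=L^{-1/3},\qquad\varepsilon=\frac{36}{c_0}\,\frac{\log\log L}{\log L}.$$
Then $\varepsilon\le1/10$, $s^{c_0\varepsilon/4}\le\varepsilon^3$ and $s^{1/4}\le\varepsilon^3/6$. Mute with probability $\varepsilon$. Use the potential (9) with the unmuted matrices $Z_j=h_jh_j^*+sA_j$, so that $\Phi\ge F$. By Lemma 1, it suffices to prove $e_k\ge(1-C\varepsilon)d_k$ whenever $\max_jd_j\le1$.

*Step 1: a regularized LMMSE filter.* Fix $k$ with $p_k>0$. Write $\beta=\beta_k$ and $D=\nu I+s\sum_jp_jA_j$, so that $s\Sigma\preceq D\preceq\nu I+s\Sigma$. Put
$$G=\Big(D+\sum_{j\ne k}p_jh_jh_j^*\Big)^{-1},\qquad m=p_k\operatorname{tr}A_kG\le\beta/s,\qquad X=p_kh_k^*Gh_k .$$
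Define $\hat G$, $\hat m$ and $\hat X$ in the same way, with the other users subject to muting. Let $a=\mathbb E[X/(1+X)]$ and $\hat a=\mathbb E[\hat X/(1+\hat X)]\ge a$. Then
$$d_k=a+\ell,\qquad\ell=sp_k\,\mathbb E\operatorname{tr}A_k(D+HPH^*)^{-1}.$$
By (8), Jensen's inequality and monotonicity of the inverse,
$$a\ge\frac\beta{2+\beta},\qquad\frac{s\beta}2\le\ell\le s\,\mathbb Em\le\beta.\tag{17}$$
Given $\hat G$, the variable $\hat X$ is an energy with mean $\hat m$. Cauchy–Schwarz and (15) give
$$\mathbb E\Big[\frac{\hat X}{1+\hat X}\,\Big|\,\hat G\Big]\ge\max\Big(\frac{\hat m}{1+2\hat m},\ 1-\frac2{\sqrt{\hat m}}\Big).\tag{18}$$

We claim that
$$\hat a\ge(1-6\varepsilon)d_k.\tag{19}$$
If $\beta\ge1/\varepsilon$, this follows from (17) and $d_k\le1$. Otherwise $a\ge\varepsilon\beta/3$. Put $z=\beta s^{-1/4}$. Theorem 4 and Markov's inequality give
$$\mathbb P(m>\beta s^{-1/2})\;\mathbb P(\hat m\le z)\le s^{c_0\varepsilon/4}\le\varepsilon^3 .$$
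One of the following three cases therefore occurs.

1. The first probability is at most $\varepsilon^2$. Then $\ell\le\beta(\sqrt s+\varepsilon^2)\le6\varepsilon a$, so $d_k\le(1+6\varepsilon)\hat a$.
2. The second probability is at most $\varepsilon$, and $z\ge\varepsilon^{-2}$. Then (18) gives $\hat a\ge1-3\varepsilon$.
3. The second probability is at most $\varepsilon$, and $z<\varepsilon^{-2}$. Then (18) gives $\hat a\ge\varepsilon^2z/6\ge\beta/\varepsilon\ge\ell/\varepsilon$, so $d_k\le(1+\varepsilon)\hat a$.

Each case implies (19).

*Step 2: moments.* By (17), $\beta_j\le b:=2/s$ for all $j$. Let $Y$ have columns $\chi_j\tilde h_j$, and put $\hat M=\nu\Sigma^{-1}+YY^*$. We show that
$$\mathbb E\|\hat M^L\tilde h_k\|^2\le\beta\,(30bL)^{2L}.\tag{20}$$
Condition on the muting pattern, and write $Y=Y_0+\sum_{i\ge1}\zeta_iY_i$ with independent real standard Gaussians $\zeta_i$. Then $\sum_{i\ge0}Y_iY_i^*\preceq I$. Since the columns are independent, also $\sum_{i\ge1}Y_i^*Y_i\preceq bI$.

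In Gaussian $L^2$, multiplication by $\zeta_i$ is $\partial_i+\partial_i^*$. A vector-valued polynomial $f$ of degree at most $n$ satisfies $\sum_i\|\partial_if\|^2\le n\|f\|^2$. So $\sum_iY_i\partial_i$ and $\sum_iY_i^*\partial_i$ have norm at most $\sqrt{bn}$ on these polynomials. Using also their adjoints, multiplication by $Y$ or $Y^*$ has norm at most $3\sqrt{bn}$ on polynomials of degree below $n$. Take $n=3L$. Each of the $L$ factors $\hat M$ then multiplies the norm by at most $1+27bL$, which proves (20).

*Step 3: the polynomial.* Let $\Lambda=240bL$, and let $\mathrm{Ch}_L$ be the Chebyshev polynomial of the first kind. Define
$$\varrho(x)=\frac{\mathrm{Ch}_L(1+2(s-x)/\Lambda)}{\mathrm{Ch}_L(1+2s/\Lambda)},\qquad q_L(x)=\frac{1-\varrho(x)}x .$$
The denominator of $\varrho$ is at least $\frac12\exp(L^{1/6}/22)$, so its square exceeds $(\Lambda+2s)/s$. We bound $\varrho$ on three intervals.

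- On $[0,s]$, convexity gives $0\le\varrho(x)\le1-x/(2s)$, so $\varrho^2\le s/(x+s)$.
- On $[s,s+\Lambda]$, the numerator has modulus at most $1$, so again $\varrho^2\le s/(x+s)$.
- For $x>s+\Lambda$, we have $|\varrho(x)|\le(4x/\Lambda)^L$.

Hence, for all $x>0$,
$$2q_L(x)-xq_L(x)^2=\frac{1-\varrho(x)^2}x\ge\frac1{x+s}-\Big(\frac{4x}\Lambda\Big)^{2L}.$$

The detector (7) is $\hat x_k=\chi_k\tilde h_k^*q_L(\hat M)\Sigma^{-1/2}y$. By (20), its efficiency satisfies
$$e_k\ge\mathbb E\,\chi_k\tilde h_k^*(\hat M+sI)^{-1}\tilde h_k-4^{-L}\beta\ge\frac{1-\varepsilon}{1+s}\,\hat a-4^{-L}\beta .$$
The second inequality uses $\nu I+s\Sigma\preceq(1+s)D$. By (17), $\beta\le2d_k/s$. Now (19) gives $e_k\ge(1-C\varepsilon)d_k$, as required.

Finally, $|q_L|$ is at most $|\varrho'(0)|\le2L^2/\Lambda$ on the first interval, $2/s$ on the second, and $(4x/\Lambda)^L$ on the third. The gain is therefore at most $\mathbb E\|q_L(\hat M)\tilde h_k\|^2\le b(L^{4/3}+1)\le L^2$. ∎

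### E. Proof of Theorem 5

The rates (2) are convex in the efficiencies, so we may condition on the muting pattern. This sets some powers to zero. It thus suffices to treat arbitrary nonincreasing sequences $p^t\in[0,1]^K$ without muting.

For $\nu=\sigma^2$, recursion (5) is scalar:
$$\gamma^{l+1}=\Big(\sigma^2+\frac1K\sum_j\frac{p_j}{1+p_j\gamma^l}\Big)^{-1}.$$
Let $\bar e_l$ be the average of $e_k^l$ over the users. Jensen's inequality gives $\bar e_1\le1/2$. For $l\ge1$ and $p\ne0$, we have $\gamma^{l+1}\le u\gamma^l$ with $u=1/\bar e_l\ge1$. Hence
$$e_k^{l+1}\le\frac{ue_k^l}{1+(u-1)e_k^l}.$$
The right side is concave in $e_k^l$, so $\bar e_{l+1}\le1/(2-\bar e_l)$. By induction, $\bar e_L\le L/(L+1)$ for every $p$.

Write $\tau_t=\gamma^L(p^t)$ and $\tau_{-1}=1/(1+\sigma^2)$. This sequence is nondecreasing and bounded by $\sigma^{-2}$. By Lemma 2 and (2),
$$r_k\le\sum_{t<T}\log\frac{1+p_k^t\tau_t}{1+p_k^{t+1}\tau_t}+o(1)\le\log2+\sum_{t<T}\log\frac{1+p_k^t\tau_t}{1+p_k^t\tau_{t-1}}+o(1).$$
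Since $\log(1+p\tau)$ is convex in $\log\tau$, term $t$ of the last sum is at most $e_k^L(p^t)\log(\tau_t/\tau_{t-1})$. Average over $k$ and sum over $t$. ∎

### F. Proof of Theorem 6

Let $N=K=n=\lceil\log^2G\rceil$. Take $h_k=u_k\mathbf e_k+v_k\mathbf e_{k+1}$, with indices modulo $n$ and independent $u_k,v_k\sim\mathcal{CN}(0,1)$. Let $\sigma^2=e^{-\tau}$ with $\tau=C_1n$, where $C_1\ge8$ is a large absolute constant. By symmetry,
$$\mu(s)=\mathbb E\big[(I+H^*H/s)^{-1}\big]_{kk}$$
does not depend on $k$.

*The LMMSE error is small.* We have $\det H=\prod u_k\pm\prod v_k$. Averaging over the phase of $v_1$ gives $\mathbb E\log|\det H|^2\ge n\,\mathbb E\log|u_1|^2\ge-n$. Together with the inequalities of Hadamard and Jensen, this shows that, for every $\tau\ge0$,
$$n(\tau-1)\le F(1)\le n(\tau+2).\tag{21}$$
The sum capacity is convex in $\tau$, with derivative $n(1-\mu(e^{-\tau}))$. Comparing with its chord on $[0,\tau]$ gives $\mu(\sigma^2)\le3/\tau$.

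*Small singular values occur.* Set $z_1=1$ and $z_{j+1}=-v_jz_j/u_{j+1}$ for $j<n$. Then $Hz=(u_1z_1+v_nz_n)\mathbf e_1$. The sequence $\log|z_j|$ is a symmetric random walk with finite positive step variance, independent of $u_1$ and $v_n$. By the central limit theorem, the following event has probability at least $c$: the midpoint of the walk exceeds both endpoints by $\sqrt n$, and $|u_1|+|v_n|\le1$. On this event, $\|Hz\|\le\|z\|/G$. Hence $\mu(G^{-2})\ge c/(2n)$.

Now let $p\in[\frac12,1]^n$, and suppose that no user is muted. Since $\sum_jp_jA_j\succeq I$, a filter of gain at most $2G$ has $\mathbb E\|g\|^2\le2G$. Its mean square error for user $k$ is at least
$$\mathbb E\min_{g'}\big(\|\mathbf e_k-P^{1/2}H^*g'\|^2+G^{-2}\|g'\|^2\big)-\frac2G\ge\frac{\mu(G^{-2})}2-\frac2G .$$
The LMMSE error is at most $2\mu(\sigma^2)\le6/(C_1n)$. For $C_1$ and $G$ large, the efficiency of the filter therefore falls short of the LMMSE efficiency $e^*$ by at least $c/n$.

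*Loss of rate.* If the muting probability exceeds $1/(2n)$, Hadamard's inequality bounds the sum rate by $(n-\frac12)(\tau+2)\le F(1)-n$, which suffices by (21). Otherwise no user is muted with probability at least $1/2$, and the gain conditional on this event is at most $2G$. Thus $e^*_{k,t}-e_{k,t}\ge c/n$ whenever $p^t\in[\frac12,1]^n$.

Let $y^t$ be the signal in round $t$, and let $H$ include the muting. By convexity,
$$-\log(1-f_{k,t}e_{k,t})+f_{k,t}(e^*_{k,t}-e_{k,t})\le-\log(1-f_{k,t}e^*_{k,t})\le I(u_{k,t};y^t\mid H).$$
The layers are independent, so the chain rule bounds the sum of the right sides over $k$ and $t$ by $F(1)$. The loss is therefore at least $\sum_{k,t}f_{k,t}(e^*_{k,t}-e_{k,t})$, a sum of nonnegative terms.

Let $t_0$ be the first time at which some $p_k^{t_0}<1/2$. For this user, $\sum_{t<t_0}f_{k,t}\ge1/2$, so the loss is at least $c/n$. By (21), $F(1)\le Cn^2$. The relative loss is at least $c/n^3$, which proves the theorem. ∎
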